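# BEYOND NEAR-PERFECT CAPTURE: OPTIMAL GROUP RECOVERY THROUGH GRAPH COARSENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph coarsening can detect coordinated groups of nodes: a learned subspace guides the merges, and a group is found when it becomes a supernode. The existing guarantee, for a screened Ward algorithm, needs the group's confusability $\chi$ and capture deficit $1-C$ to shrink with its size. It also carries a spectral penalty that can exclude large groups for every target. We remove both restrictions. For a $q$-dimensional target and any $c>0$, we compute in polynomial time one partition that serves all groups with capture at least $c$. A group of inner conductance $\phi$ loses an $O\big(\frac{\chi}{\phi}(\frac qc+\frac1{c^3})\big)$ fraction of its volume and gains an $O\big(\frac{1-C}{C}\big)$ fraction from outside. Neither bound depends on the size of the group, and matching lower bounds hold for arbitrary hierarchies. A new coarsener is necessary, because the Ward algorithm can fail even when $C=1$ and $\chi=0$. We also prove exact recovery for that algorithm under a strictly weaker condition than was known.

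## 1 INTRODUCTION

In fraud detection, the goal is often to identify a set of accounts that cooperate. Anonymous (2027) approaches this task by learning a target subspace and coarsening the graph so as to preserve it. Two numbers describe how well the target represents a group. Its *capture* $C$ is the retained share of the group's indicator. Its *confusability* $\chi$ is the largest retained share of a signal that divides the group. Theorem 11 of that work gives a condition on $C$ and $\chi$ under which greedy Ward merging forms the group exactly.

That condition is demanding. In a regular graph it forces both $\chi$ and $1-C$ to be $O(1/|S|)$, and it gives no guarantee once either is larger. Yet small capture is unavoidable when there are many groups: the captures of disjoint groups sum to $O(q)$ for a target of dimension $q$ (Sec. 4).

We therefore ask how accurately a group can be recovered from a given capture and confusability. Our contributions are:

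- **Recovery at every capture level.** One partition recovers all groups simultaneously, with errors independent of their sizes. Nothing is assumed about the rest of the graph (Theorem 5).
- **Exact recovery under weaker conditions.** For the original algorithm, we replace the global spectral penalty by a local one that is never larger. For the new coarsener, we remove it (Theorem 7).
- **Matching lower bounds.** No hierarchy improves our dependence on capture, confusability, dimension and inner conductance (Theorem 8 and Proposition 9).
- **A separation from Ward merging.** The original algorithm can miss a group with perfect capture and zero confusability, which ours returns exactly (Proposition 3).

## 2 RELATED WORK

**Coarsening and Ward clustering.** Loukas (2019) introduced coarsening that preserves a prescribed subspace. Capture, confusability, screened responses and both merge scores below are due to Anonymous (2027), whose Theorem 11 is the closest earlier result. Großwendt et al. (2019) analyze Euclidean Ward clustering on well-separated data, and Balcan et al. (2014) design noise-tolerant agglomerative methods. Neither treats supernodes that must be connected in a graph.

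**Rounding spectral embeddings.** Peng et al. (2015), Sinop (2016) and Macgregor & Sun (2022) recover a partition of the whole graph from a subspace. Diakonikolas et al. (2023) cluster mixtures with bounded covariances and separated means. Here the groups need not cover the graph, and their means need not be separated from each other or from the background.

**Borrowed techniques.** Removing the heaviest ball of an embedding first follows Dey et al. (2014). Bounding the mass near one direction of an embedding follows Lee et al. (2014). Choosing a radius with a thin boundary by a covering argument is standard in harmonic analysis (Tolsa, 2014). Projection onto principal components comes from mixture learning (Vempala & Wang, 2004), and charging losses to removed volume comes from region growing (Leighton & Rao, 1999). Our optimal rate results from applying the thin-boundary argument to the *square root* of the volume profile of a locally projected distance.

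## 3 PRELIMINARIES AND PAPER ROADMAP

**Graph and screened geometry.** Let $(V,W)$ be a connected weighted graph with augmented degrees $d_v=1+\sum_uW_{uv}$. Put $D=\operatorname{diag}(d_v)$ and $\operatorname{vol}T=\sum_{v\in T}d_v$. We write the signals of Anonymous (2027) as $D^{1/2}f$. For a fixed $\tau>0$, their screened norm becomes

$$\|f\|^2=f^\top Mf=\sum_{\{u,v\}}W_{uv}(f_u-f_v)^2+\tau|f|_D^2,\qquad |f|_D^2=\sum_vd_vf_v^2 .$$

With $\beta=\tau+2$,

$$\tau|f|_D^2\le\|f\|^2\le\beta|f|_D^2. \tag{1}$$

Inner products and projections are screened unless stated otherwise. The target $\mathcal R\subseteq\mathbb R^V$ has dimension $q$ and projector $Q$.

**Groups.** A group is a connected proper subset $S$ with at least two nodes. Put $s=\operatorname{vol}S$, $g_T=\mathbf 1_T-\frac{\operatorname{vol}T}{\operatorname{vol}V}\mathbf 1$ and $g=g_S$. Let $\mathcal F_S$ consist of the functions $w$ supported on $S$ with $\sum_vd_vw_v=0$. Capture, confusability and inner conductance are

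$$C=\frac{\|Qg\|^2}{\|g\|^2},\qquad \chi=\max_{0\ne w\in\mathcal F_S}\frac{\|Qw\|^2}{\|w\|^2},\qquad \phi=\min_{\substack{T\subset S\\0<\operatorname{vol}T\le s/2}}\frac{W(T,S\setminus T)}{\operatorname{vol}T}.$$

Set $\nu=\beta s/\|g\|^2\ge1$. We call $S$ a *minority group* if $s\le\operatorname{vol}V/2$. In that case $\nu\le\bar\nu:=2\beta/\tau$. Let $d_S$ be the least degree in $S$, and let $d_\partial$ be the least degree of an endpoint of a boundary edge.

A *hierarchy* is a family of connected sets, called blocks, any two of which are nested or disjoint. We compare a block $B$ with $S$ through

$$\operatorname{miss}(S,B)=\operatorname{vol}(S\setminus B)/s,\qquad \operatorname{exc}(S,B)=\operatorname{vol}(B\setminus S)/s .$$

**Ward scores.** Let $\mathcal A_{\mathcal P}$ be the space of functions constant on the blocks of a partition $\mathcal P$. Suppose that merging adjacent blocks $A,B$ produces $\mathcal P'$. Put $h=\mathbf 1_A/\operatorname{vol}A-\mathbf 1_B/\operatorname{vol}B$, and let $\hat h$ be its normalized component orthogonal to $\mathcal A_{\mathcal P'}$. The *raw score* is $\|Qh\|^2/\|h\|^2$ and the *deflated score* is $\|Q\hat h\|^2$. Raw and deflated Ward repeatedly merge a pair of least score. Deflated Ward is the algorithm of Anonymous (2027).

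**The earlier guarantee.** Let $R_{uv}=\max_f(f_u-f_v)^2/\|f\|^2$ and $\kappa=\min_{uv\in\partial S}(\|g\|^2R_{uv})^{-1}$. Let $\lambda_1$ and $\lambda_{\max}$ be the extreme nonzero eigenvalues of the normalized Laplacian. Define angles in $[0,\pi/2]$ by

$$\sin^2\theta_\chi=\chi,\quad\cos^2\theta_C=C,\quad\sin^2\theta_\kappa=\kappa,\quad\sin\omega_\star=\frac{\lambda_{\max}-\lambda_1}{2\tau+\lambda_1+\lambda_{\max}}.$$

The score bounds in Theorem 11 of Anonymous (2027) are $U_S=\sin^2\min\{\pi/2,\theta_\chi+\omega_\star\}$ and $L_S=\sin^2(\theta_\kappa-\theta_C)_+$. That theorem thus says that deflated Ward forms $S$ if

$$\theta_\chi+\theta_C+\omega_\star<\theta_\kappa. \tag{2}$$

Testing $R_{uv}$ on the indicator of an endpoint gives $\kappa\le\nu d_\partial/s$. Hence Eq. 2 requires each of $\chi$, $1-C$ and $\sin^2\omega_\star$ to be below $\nu d_\partial/s$. The last requirement does not involve the target at all.

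**Paper roadmap.** Sec. 4 translates capture and confusability into geometry and shows that Ward merging can fail to use it. Sec. 5 gives the new coarsener and the recovery theorems. Sec. 6 proves their optimality. All proofs are in the appendices.

## 4 GROUPS IN RESPONSE SPACE

The centered response of node $v$ is $y_v=Qg_{\{v\}}/d_v$. We identify $\mathcal R$ with $\mathbb R^q$ through an orthonormal basis. The degree-weighted mean response of a set $T$ is $\bar y_T=Qg_T/\operatorname{vol}T$. For the group $S$, write

$$\mu=\bar y_S,\qquad \Sigma=\frac1s\sum_{v\in S}d_v(y_v-\mu)(y_v-\mu)^\top .$$

**Definition 1.** The *total confusability* of $S$ is $\xi=\sum_j\|Qw_j\|^2$, where $(w_j)$ is an orthonormal basis of $\mathcal F_S$.

Thus $\chi\le\xi\le\min\{q,|S|-1\}\,\chi$.

**Lemma 2.** *If $C>0$, then*

$$\|\mu\|^2=\frac{\beta C}{\nu s},\qquad \|\Sigma\|_{\rm op}\le\frac{\nu\chi}{C}\|\mu\|^2,\qquad \operatorname{tr}\Sigma\le\frac{\nu\xi}{C}\|\mu\|^2. \tag{3}$$

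*For nonempty sets $A\subseteq S$ and $T\subseteq V\setminus S$,*

$$\|\bar y_A-\mu\|^2\le\frac{\nu\chi\,s}{C\operatorname{vol}A}\|\mu\|^2,\qquad \langle\bar y_T,\mu\rangle\le\sqrt{\frac{\nu(1-C)\,s}{C\operatorname{vol}T}}\;\|\mu\|^2. \tag{4}$$

*Moreover, the captures of pairwise disjoint minority groups sum to at most $\bar\nu q$.*

Confusability therefore controls the spread of a group around its mean, and capture limits the outside volume near that mean. Ward merging does not always benefit, because a light node is cheap to absorb even when its response is wrong.

**Proposition 3.** *For every $\tau>0$ and $m\ge5$, there are a graph, a target and a clique $S$ of $m$ nodes with $C=1$ and $\chi=0$ such that every block $B$ formed by deflated Ward satisfies*

$$\operatorname{vol}(B\cap S)\le s/m\qquad\text{or}\qquad\operatorname{vol}(B\cap S)\le4\operatorname{vol}(B)/m .$$

*The same holds for raw Ward with $C=1$ and $\chi$ arbitrarily small.*

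Both proofs are in App. A.

## 5 COARSENING BY CARVING RESPONSE SPACE

We divide the responses into small cells whose boundaries pass through little volume. The next lemma selects these boundaries.

**Lemma 4.** *For every distribution function $F$ on $\mathbb R$ there is $t_*\in[1,2]$ with $|\sqrt{F(t)}-\sqrt{F(t_*)}|\le2|t-t_*|$ for all $t$.*

**Algorithm 1** (parameters $0<\delta\le1/2$ and an integer $k\ge1$). Make each node with $y_v=0$ its own cell, and let $U$ be the set of remaining nodes. For $x\in U$, put

$$\rho_x=\delta\|y_x\|/12,\qquad U_x(j)=\{v\in U:\|y_v-y_x\|\le j\rho_x\}.$$

While $U\neq\emptyset$:

1. Choose $x\in U$ maximizing $\operatorname{vol}U_x(1)$.
2. Let $P$ project onto the leading $\min\{k,q\}$ eigenvectors of $\sum_{v\in U_x(5)}d_v(y_v-y_x)(y_v-y_x)^\top$. Put $\psi(y)=\|P(y-y_x)\|^2/\rho_x^2$.
3. Let $F(t)$ be the fraction of the volume of $U_x(4)$ on which $\psi(y_v)\le t$. Choose $t_*$ by Lemma 4.
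4. Remove the cell $\{v\in U_x(4):\psi(y_v)\le t_*\}$ from $U$.

Return the partition $\mathcal P_\delta$ into connected components of the cells.

There are at most $|V|$ rounds. Each uses one $q\times q$ eigendecomposition and polynomially many further operations. To obtain a full hierarchy $\mathcal H_\delta$, contract the blocks of $\mathcal P_\delta$ along spanning trees and continue with raw Ward. We let $\mathcal H_0$ denote raw Ward started from singletons.

### 5.1 RECOVERY AT EVERY CAPTURE LEVEL

For a group with $C>0$, define

$$\alpha=\frac{\nu}{(1-\delta)^2}\frac{1-C}{C},\qquad\Lambda=1+\alpha\le\frac{4\nu}{C},\qquad\Delta=\frac{\nu}{\delta^2C}\Big(\xi+\Lambda\min\{\xi,k\chi\}+\Lambda^2\chi\Big).$$

**Theorem 5.** *There is an absolute constant $K$ such that the following holds for every graph, every target, and every group $S$ with $C>0$ and $k\ge\min\{q,9\Lambda\}$.*

*(a) If $K\Delta/\phi\le1/2$, some $B\in\mathcal P_\delta$ satisfies*

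$$\operatorname{miss}(S,B)\le K\Delta/\phi,\qquad\operatorname{exc}(S,B)\le\alpha .$$

*(b) If $K\nu\Lambda^2\chi/(\delta^2C)\le d_S/s$, some $B\in\mathcal P_\delta$ contains $S$ and has $\operatorname{exc}(S,B)\le\alpha$. If also $\alpha<d_\partial/s$, then $B=S$.*

The proof is in App. B. Substituting $\xi\le q\chi$ gives a bound in the original quantities.

**Corollary 6.** *Fix $c\in(0,1]$, and take $\delta=1/2$ and $k=\lceil36\bar\nu/c\rceil$. For a constant $K_\tau$ depending only on $\tau$, every minority group with $C\ge c$ has a block $B\in\mathcal P_\delta$ with*

$$\operatorname{miss}(S,B)\le K_\tau\frac{\chi}{\phi}\Big(\frac qc+\frac1{c^3}\Big),\qquad\operatorname{exc}(S,B)\le4\bar\nu\,\frac{1-C}{C}, \tag{5}$$

*provided the first bound is at most $1/2$.*

For fixed $q$ and $\phi$, sufficiently small constant values of $\chi$ and $1-C$ thus give any prescribed accuracy, however large the group. All groups appear in the same partition, so no stopping threshold is needed. If $c$ is unknown, the choice $k=q$ covers every capture level at once, with $q/C^2+1/C^3$ in place of $q/c+1/c^3$.

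### 5.2 EXACT GROUP RECOVERY

The angle $\omega_\star$ in Eq. 2 depends on the entire graph. Only the coupling across the boundary of $S$ matters. Define

$$\sin\omega_S=\max\{|\langle w,f\rangle|:\ w\in\mathcal F_S,\ f\text{ constant on }S,\ \|w\|=\|f\|=1\},$$

and let $\varrho$ be the largest fraction of any node's degree carried by edges of $\partial S$.

**Theorem 7.** *(a) We have $\omega_S\le\omega_\star$ and $\sin\omega_S\le\varrho/(\tau+\varrho)$. Deflated Ward forms $S$ whenever*

$$\theta_\chi+\theta_C+\omega_S<\theta_\kappa. \tag{6}$$

*(b) Under Eq. 2, $S\in\mathcal H_\delta$ for $\delta=0$ and for all sufficiently small $\delta>0$.*

*(c) If $\max\{\chi,1-C\}<Cd_\partial/(16\nu s)$, then $S\in\mathcal H_\delta$ for all $\delta\in[0,1/2]$ and all $k$.*

Part (a) contains the earlier recovery guarantee and strictly extends it. For example, join two $n$-cliques by a perfect matching and let $S$ be one of them. Then $\kappa=\Theta_\tau(1/n)$ and $\sin\omega_\star\to1/(2\tau+1)$, so for large $n$ Eq. 2 fails for every target. Since $\varrho=1/(n+1)$, Eq. 6 holds once $\chi$ and $1-C$ are small multiples of $1/n$. The proof of Theorem 7 is in App. C.

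## 6 LIMITS OF EVERY COARSENER

A coarsener sees only the graph and the target. We construct several candidate groups that one hierarchy cannot serve together. Any deterministic coarsener then fails on one of them, regardless of its running time.

**Theorem 8.** *For every $\tau>0$ there is $c_\tau>0$ with the following property. Let $q\ge2$, $0<c\le\tau/(8\beta)$, $0<\phi_0\le1/10$ and $\chi_0>0$. There are a graph, a target of dimension at most $q$, and minority groups with $C\ge c$, $\chi\le\chi_0$ and $\phi\ge\phi_0$ such that, in any hierarchy, one of these groups $S$ satisfies*

$$\operatorname{miss}(S,B)\ge c_\tau\min\Big\{1,\frac{\chi_0}{\phi_0}\Big(\frac qc+\frac1{c^3}\Big)\Big\}\qquad\text{or}\qquad\operatorname{vol}B\ge c_\tau\frac qc\,s$$

*for every block $B$.*

Once $q$ exceeds a constant depending on $\tau$, the second alternative violates the excess bound in Eq. 5. Over this range of parameters, the miss bound is therefore jointly optimal in $\chi$, $\phi$, $q$ and $c$. The next result treats high capture and the excess bound.

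**Proposition 9.** *Let the nodes be $[n]\times[n]$, with $n\ge3$ and unit edges between any two nodes in a common row or column.*

*(a) For a target of dimension $2n-2$, every row and column has $C=1$, $\chi\le1/n$ and $\phi\ge1/4$. No hierarchy recovers all of them with miss and excess below $1/4$.*

*(b) Let $2\le j<n$. For a one-dimensional target, all $j$-subsets of a fixed row have $\chi=0$ and a common capture $C$. If each is assigned a block containing it, in one hierarchy, then one of these blocks has excess at least*

$$\frac{n-j}{j}\ \ge\ \frac{n-1}{n}\cdot\frac{\tau+1}{\tau+2}\cdot\frac{1-C}{C}.$$

Part (a), and part (b) with $j=n-1$, also show that the order $d_\partial/s$ in Theorem 7(c) is optimal for both $\chi$ and $1-C$. Proofs are in App. D.

**Conclusion.** Approximate group recovery needs neither near-perfect capture nor conditions that tighten with group size, and Eq. 5 gives its optimal rate. The results are theoretical and measure errors by volume. Our proof gives $K=10^8$, so for small groups Theorem 7 is the more useful certificate. We have not optimized this constant or the dependence on $\tau$. The lower bounds leave open better rates for randomized coarseners judged on one group at a time.

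## A PROOFS FOR SECTION 4

### A.1 Proof of Lemma 2

Since $\mu=Qg/s$, we have $\|\mu\|^2=C\|g\|^2/s^2=\beta C/(\nu s)$.

Fix a unit vector $z\in\mathcal R$. Put $w_v=\langle y_v-\mu,z\rangle$ on $S$ and $w_v=0$ elsewhere. Then $w\in\mathcal F_S$ and $Qw=\sum_vd_vw_v(y_v-\mu)$. With $Q_{\mathcal F}$ the projector onto $\mathcal F_S$,

$$s\,z^\top\Sigma z=|w|_D^2=\langle w,z\rangle\le\|w\|\,\|Q_{\mathcal F}z\|\le\sqrt\beta\,|w|_D\|Q_{\mathcal F}z\| .$$

Thus $s\,z^\top\Sigma z\le\beta\|Q_{\mathcal F}z\|^2$. The operators $Q_{\mathcal F}Q$ and $QQ_{\mathcal F}$ have the same singular values. Maximizing over $z$ therefore gives $s\|\Sigma\|_{\rm op}\le\beta\chi$, and summing over an orthonormal basis gives $s\operatorname{tr}\Sigma\le\beta\xi$. This proves Eq. 3.

Jensen's inequality in the direction of $\bar y_A-\mu$ gives $\operatorname{vol}A\,\|\bar y_A-\mu\|^2\le s\|\Sigma\|_{\rm op}$, which is the first part of Eq. 4. For the second, note that

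$$\langle g_T,g\rangle=-W(S,T)-\tau s\operatorname{vol}T/\operatorname{vol}V\le0,\qquad\|Qg-Cg\|^2=C(1-C)\|g\|^2 .$$

Consequently,

$$s\operatorname{vol}T\,\langle\bar y_T,\mu\rangle=\langle g_T,Qg\rangle\le\langle g_T,Qg-Cg\rangle\le\sqrt{\beta\operatorname{vol}T}\sqrt{C(1-C)}\,\|g\|.$$

Dividing by $s\operatorname{vol}T\,\|\mu\|^2$ gives the claim.

Finally, the covariance argument with $V$ in place of $S$ gives $\sum_vd_v\|y_v\|^2\le\beta q$. A minority group has $C=\nu s\|\mu\|^2/\beta\le(\bar\nu/\beta)\sum_{v\in S}d_v\|y_v\|^2$. Sum over the disjoint groups. □

### A.2 Proof of Proposition 3

**Construction.** Let $n$ be a large integer. Implied constants depend only on $m$ and $\tau$. Let $S=\{u_1,\dots,u_m\}$ be a clique with edge weights $n/(m-1)$. Attach to each $u_i$ an anchor $w_i$ by an edge of weight $n$, and $mn$ leaves by edges of weight $1/m$. Then $d_{u_i}=3n+1$ and $d_{w_i}=n+1$. For $t\in[0,1/2]$, set

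$$b_i=\mathbf 1_{\{w_i\}}+t\mathbf 1_{\{u_i\}},\qquad z_{ij}=M^{-1}(b_i-b_j),\qquad\mathcal R=\operatorname{span}\{g,\ z_{ij}:i\ne j\}.$$

Then $C=1$. By symmetry, $g$ is orthogonal to every $z_{ij}$ and to $\mathcal F_S$.

By Eq. 1, a vector $z=M^{-1}\sum_ic_ib_i$ has $\|z\|^2=\Theta(\sum_ic_i^2/n)$. If $z$ is a unit vector, then $c_i=O(\sqrt n)$. A unit $f\in\mathcal F_S$ has entries $O(n^{-1/2})$, so $\langle z,f\rangle=t\sum_ic_if_{u_i}=O(t)$. Hence $\chi=O(t^2)$.

These unit vectors $z$ satisfy $|(Mz)_v|=O(n^{-1/2})d_v$. So does $g/\|g\|$, since $|(Mg)_v|\le(1+\tau)d_v$ and $\|g\|^2\ge2mn$. Therefore

$$\|Qf\|=O(n^{-1/2})\sum_vd_v|f_v|\qquad\text{for all }f. \tag{7}$$

Consider a partition reached by merging only leaves. Let $A_i$ be the block of $u_i$, so that $d_{w_i}\le\operatorname{vol}A_i=O(n)$. Apart from leaf merges, the candidates are the pairs $(A_i,A_j)$ and $(\{w_i\},A_i)$, which we call *heavy*.

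**Raw scores, with $t>0$ fixed.** A leaf merge has $\sum_vd_v|h_v|=2$ and $\|h\|=\Omega(1)$. By Eq. 7, its score is $O(1/n)$. A heavy pair has $\|h\|^2=O(1/n)$ and $|\langle z_{ij},h\rangle|=\Omega(t/n)$, where $j\ne i$ is arbitrary for the pair $(\{w_i\},A_i)$. Since $\|z_{ij}\|^2=O(1/n)$, its score is $\Omega(t^2)$.

**Deflated scores, with $t=0$.** For a block $A$, define $G_A\in\mathcal A_{\mathcal P}$ by requiring $\langle G_A,f\rangle=f(A)$ for all $f\in\mathcal A_{\mathcal P}$. Then $G_A(B)=G_B(A)$, and $\hat h$ is proportional to $G_A-G_B$. The norm of this difference is the norm of the functional $f\mapsto f(A)-f(B)$, so Eq. 1 gives

$$\|G_A-G_B\|^2=\Theta\big(1/\min\{\operatorname{vol}A,\operatorname{vol}B\}\big).$$

Testing $G_A$ against $\mathbf 1_B$ yields

$$\big(W(B,V\setminus B)+\tau\operatorname{vol}B\big)G_A(B)=[A=B]+\sum_{B'\ne B}W(B,B')G_A(B'). \tag{8}$$

Evaluating Eq. 8 at a minimizing block shows that $G_A\ge0$. Testing against $\mathbf 1$ gives $\sum_vd_vG_A(v)=1/\tau$. By Eq. 7, leaf merges again have score $O(1/n)$.

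Write $G_i=G_{\{w_i\}}$. Eq. 8 gives first $G_i(w_i)=\Omega(1/n)$ and then $G_i(A_i)=\Omega(1/n)$. It also shows that at each block other than $\{w_i\}$, the value of $G_i$ is at most $(1+\tau)^{-1}$ times its largest neighboring value. The only neighbor of $w_i$ is $A_i$. Hence, for $j\ne i$,

$$G_i(A_j)\le\frac{G_i(A_i)}{1+\tau},\qquad G_i(A_i)\le\frac{G_i(w_i)}{1+\tau},\qquad G_j(w_i)\le G_j(A_i).$$

For either kind of heavy pair $(A,B)$, it follows that

$$\langle z_{ij},G_A-G_B\rangle=[G_i(A)-G_i(B)]+[G_j(B)-G_j(A)]=\Omega(1/n).$$

Heavy pairs therefore have score $\Omega(1)$.

**The hierarchy.** For large $n$, both algorithms absorb every leaf before making a heavy merge. A block with at most one node of $S$ has $\operatorname{vol}(B\cap S)\le s/m$. Any other block contains all leaves of its members of $S$, so $\operatorname{vol}(B\cap S)/\operatorname{vol}B\le(3n+1)/(mn)\le4/m$. □

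## B PROOFS OF RECOVERY BY CARVING

### B.1 Proof of Lemma 4

Let $\pi$ be the probability measure with distribution function $\sqrt F$. Suppose that every point of $[1,2]$ lies in an open interval $I$ with $\pi(I)>2|I|$. In a minimal finite subcover, no point belongs to three intervals. Then $2\le2\sum|I|<\sum\pi(I)\le2$, a contradiction.

Choose $t_*\in[1,2]$ lying in no such interval. Shrinking open intervals to the closed interval between $t_*$ and $t$ proves the claim. □

When $F$ has finitely many jumps, the requirement on $t_*$ between two consecutive jumps is one linear inequality per jump. A valid $t_*$ can thus be found in polynomial time.

### B.2 Proof of Theorem 5

The algorithm is unchanged by rescaling the responses, so assume $\|\mu\|=1$. Put $\sigma=\delta/12\le1/24$ and

$$Y=\{v\in S:\|y_v-\mu\|\le\sigma/3\},\qquad Z=\{v\in V:\|y_v-\mu\|\le\delta\}.$$

On $Z$ we have $\langle y_v,\mu\rangle\ge1-\delta$. Eq. 4 therefore gives

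$$\operatorname{vol}(Z\setminus S)\le\alpha s,\qquad\operatorname{vol}Z\le\Lambda s. \tag{9}$$

Let $\Pr$ and $\mathbb E$ refer to a node of $S$ drawn in proportion to its degree. Define

$$a=\frac{2\|\Sigma\|_{\rm op}}{\sigma^2},\qquad b=\frac{2\min\{\operatorname{tr}\Sigma,\,k\|\Sigma\|_{\rm op}\}}{\sigma^2},\qquad\varepsilon=\frac{9\operatorname{tr}\Sigma}{\sigma^2}+80\Lambda b+128000\Lambda^2a .$$

With $K=10^8$, Eq. 3 gives $2\varepsilon\le K\Delta$. Under the hypothesis of (a), we thus have $\varepsilon\le\phi/4\le1/4$.

Call a round *active* if its cell meets $Y$. Steps 1–4 concern an active round that starts with

$$\operatorname{vol}(Y\cap U)\ge3s/4. \tag{10}$$

Write $X$ for its cell, and put $\rho=\rho_x$, $m=\operatorname{vol}X$, $m'=\operatorname{vol}U_x(4)$ and $p=\psi(\mu)$.

**Step 1: the cell is nearby and heavy.** Since $X$ meets $Y$, we have $\|y_x-\mu\|\le4\rho+\sigma/3$. Together with $\rho=\sigma\|y_x\|$, this gives

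$$0.8\le\frac{1-\sigma/3}{1+4\sigma}\le\frac\rho\sigma\le\frac{1+\sigma/3}{1-4\sigma}\le1.25 .$$

Hence $\sigma/3\le\rho/2$ and $\|y_x-\mu\|\le4.5\rho$. As $9.5\rho\le\delta$,

$$Y\cap U\subseteq U_x(5)\subseteq Z .$$

For any $x'\in Y\cap U$, we have $Y\cap U\subseteq U_{x'}(1)$, because $2\sigma/3\le\sigma(1-\sigma/3)\le\rho_{x'}$. Also $X\supseteq U_x(1)$, because $t_*\ge1$. The choice of $x$ and Eq. 9 now give

$$3s/4\le m\le m'\le\Lambda s. \tag{11}$$

**Step 2: if $p\le4$, then $Y\cap U\subseteq U_x(4)$.** We first show that $\|(I-P)(\mu-y_x)\|\le2.5\rho$. This is trivial if $k\ge q$. Otherwise $k\ge9\Lambda$. The matrix defining $P$ has trace at most $25\rho^2\Lambda s$, so its $(k+1)$st eigenvalue is at most $3\rho^2s$. Jensen's inequality and Eq. 10 give

$$\|(I-P)(\bar y_{Y\cap U}-y_x)\|^2\le\frac{3\rho^2s}{3s/4}=4\rho^2.$$

The bound follows since $\|\bar y_{Y\cap U}-\mu\|\le\rho/2$.

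If $p\le4$, we obtain $\|\mu-y_x\|^2\le(4+6.25)\rho^2\le(3.5\rho)^2$. Every response in $Y$ lies within $\rho/2$ of $\mu$, which proves the step.

**Step 3: concentration of $\psi$.** Put $w=P(\mu-y_x)/\rho$ and $z_v=P(y_v-\mu)/\rho$. Then

$$\psi(y_v)=\|w+z_v\|^2=p+2\langle w,z_v\rangle+\|z_v\|^2 .$$

Since $\rho^{-2}\le2\sigma^{-2}$, we have $\mathbb E\langle u,z_v\rangle^2\le a\|u\|^2$ for all $u$, and $\mathbb E\|z_v\|^2\le b$. For $p\le4$ and $t>0$, Markov's inequality gives

$$\Pr(\psi\le p-t)\le\frac{16a}{t^2},\qquad\Pr(|\psi-p|\ge t)\le\frac{64a}{t^2}+\frac{2b}{t}. \tag{12}$$

The first bound has no term in $b$ because $\|z_v\|^2\ge0$. For $p>4$, the event $\psi\le2$ forces $\langle w/\|w\|,z_v\rangle\le\sqrt2-2<-1/2$. Thus

$$\Pr(\psi\le2)\le4a\qquad\text{if }p>4. \tag{13}$$

**Step 4: the threshold avoids $p$.** Put $\eta=s/(40\sqrt{mm'})$. By Eq. 11, $1/(40\Lambda)\le\eta\le1/30$. Since $F(t_*)=m/m'$, Lemma 4 bounds the volume of the window $\{v\in U_x(4):|\psi(y_v)-t_*|<2\eta\}$ by

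$$m'\big(F(t_*+2\eta)-F(t_*-2\eta)\big)\le16\eta\sqrt{mm'}+16\eta^2m'=0.4s+\frac{s^2}{100m}<\frac s2. \tag{14}$$

On the other hand, if $p\le4$, Eq. 12 gives

$$\Pr(|\psi-p|\ge\eta)\le102400\Lambda^2a+80\Lambda b\le1/4. \tag{15}$$

Suppose that $|p-t_*|<\eta$. Then $p\le4$. By Step 2 and Eqs. 10 and 15, the window has volume at least $s/2$, contradicting Eq. 14. Two cases remain.

- *The round passes $S$*, meaning $p\ge t_*+\eta$. By Eq. 12 or Eq. 13,
$$\operatorname{vol}(X\cap S)\le16as/\eta^2=25600\,a\,mm'/s\le25600\Lambda a\,m .$$
- *The round takes $S$*, meaning $p\le t_*-\eta$. By Step 2 and Eq. 15,
$$\operatorname{vol}\big((Y\cap U)\setminus X\big)\le(102400\Lambda^2a+80\Lambda b)s .$$

**Step 5: summing over rounds.** Initially $Y\subseteq U$, and Markov's inequality gives $\operatorname{vol}(S\setminus Y)\le9s\operatorname{tr}\Sigma/\sigma^2$. Inactive rounds leave $Y\cap U$ unchanged.

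Suppose that all active rounds so far satisfied Eq. 10 and passed $S$. Their cells are disjoint subsets of $Z$, so their volumes sum to at most $\Lambda s$. Hence

$$\operatorname{vol}\big(S\setminus(Y\cap U)\big)\le\Big(\frac{9\operatorname{tr}\Sigma}{\sigma^2}+25600\Lambda^2a\Big)s\le\frac s4,$$

and Eq. 10 still holds. Because $U$ eventually becomes empty, some round takes $S$. The first such round produces a cell $X\subseteq Z$ with $\operatorname{vol}(S\setminus X)\le\varepsilon s$.

**Step 6: connectivity.** A connected component $T$ of $S\cap X$ with $\operatorname{vol}T\le s/2$ satisfies $\phi\operatorname{vol}T\le W(T,S\setminus X)$. All such components together have volume at most $\varepsilon s/\phi$. Since $\varepsilon+\varepsilon/\phi\le2\varepsilon/\phi<1$, there is a further component, of volume above $s/2$. It is unique, so it omits at most $2\varepsilon s/\phi$ of the volume of $S$. The block $B\in\mathcal P_\delta$ containing it lies in $Z$. With Eq. 9, this proves (a).

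**Part (b).** Applying Eq. 4 to singletons gives $\|y_v-\mu\|\le10^{-4}\delta/\Lambda$ for all $v\in S$. Thus $Y=S$, and the first active round satisfies Eq. 10. Steps 1 and 2 and Eq. 14 apply to it, as they do not use the bound on $\varepsilon$.

In this round $\|z_v\|\le0.0015/\Lambda$ on $S$. The cell meets $S$, so $\|w\|\le\sqrt2+0.0015<2$. Therefore $S\subseteq U_x(4)$, and $|\psi(y_v)-p|\le5\|z_v\|<\eta$ for all $v\in S$.

Eq. 14 excludes $|p-t_*|<\eta$. The case $p\ge t_*+\eta$ is impossible because the cell meets $S$. Hence $p\le t_*-\eta$ and $S\subseteq X\subseteq Z$. As $S$ is connected, it lies in one block $B$, and $\operatorname{exc}(S,B)\le\alpha$. If $B\ne S$, then $B$ contains an outside neighbor of $S$, which forces $\alpha s\ge d_\partial$. □

## C PROOF OF THEOREM 7

We use the score-gap argument of Anonymous (2027). A partition is *clean* if each block lies inside or outside $S$. Suppose that, at every clean partition, each internal merge scores strictly less than each boundary merge. An internal merge exists until $S$ is one block, so Ward merging from any clean partition forms $S$.

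For $f\ne0$, write $\angle(f)=\arcsin(\|Qf\|/\|f\|)$. This is $\pi/2$ minus the angular distance from $f$ to $\mathcal R$. Hence $|\angle(f)-\angle(f')|$ is at most the angle between the lines spanned by $f$ and $f'$.

**Wielandt's inequality.** Suppose an inner-product norm $|\cdot|$ satisfies $a|f|^2\le\|f\|^2\le b|f|^2$ on a subspace. If $w$ and $f$ lie in that subspace and are orthogonal for $|\cdot|$, then

$$|\langle w,f\rangle|\le\frac{b-a}{b+a}\|w\|\|f\|. \tag{16}$$

To see this, normalize $\|w\|=\|f\|=1$ and use $|w+f|=|w-f|$. This gives $(1\pm\langle w,f\rangle)/(1\mp\langle w,f\rangle)\le b/a$.

On functions of zero degree-weighted mean, we may take $|\cdot|_D$ with $a=\tau+\lambda_1$ and $b=\tau+\lambda_{\max}$. Constants are orthogonal to these functions in both geometries. Subtracting the mean of $f$ therefore shows that

$$|\langle w,f\rangle|\le\sin\omega_\star\|w\|\|f\|\qquad\text{whenever }\ \textstyle\sum_vd_vw_v=\sum_vd_vw_vf_v=0. \tag{17}$$

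**Part (a).** Eq. 17 gives $\omega_S\le\omega_\star$. Next, let $|\cdot|_0$ be the screened norm with the terms of the boundary edges deleted. In this norm, $\mathcal F_S$ is orthogonal to every function constant on $S$. The deleted terms sum to at most $2\varrho|f|_D^2$, so $|f|_0^2\le\|f\|^2\le(1+2\varrho/\tau)|f|_0^2$. Eq. 16 gives $\sin\omega_S\le\varrho/(\tau+\varrho)$.

Consider an internal merge at a clean partition. Write $\hat h=w+f$, where $f$ equals $\hat h$ outside $S$ and equals its degree-weighted mean over $S$ on $S$. Then $w\in\mathcal F_S$ and $f\in\mathcal A_{\mathcal P'}$, so $\hat h\perp f$. It follows that

$$\|f\|^2=-\langle w,f\rangle\le\sin\omega_S\|w\|\|f\| .$$

The angle between $\hat h$ and $w$ has sine $\|f\|/\|w\|\le\sin\omega_S$. Thus $\angle(\hat h)\le\theta_\chi+\omega_S$.

For a boundary merge we recover the bound of Anonymous (2027). Let $uv\in\partial S$ join the two blocks. Since $\mathcal A_{\mathcal P}=\mathcal A_{\mathcal P'}\oplus\operatorname{span}\{\hat h\}$ contains $g$, the function $g-\langle g,\hat h\rangle\hat h$ agrees at $u$ and $v$. Therefore

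$$1=|g_u-g_v|=|\langle g,\hat h\rangle|\,|\hat h_u-\hat h_v|\le|\langle g,\hat h\rangle|\sqrt{R_{uv}} .$$

The angle between the lines of $g$ and $\hat h$ is thus at most $\pi/2-\theta_\kappa$. As $\angle(g)=\pi/2-\theta_C$, we get $\angle(\hat h)\ge\theta_\kappa-\theta_C$. Eq. 6 now gives the score gap.

**Part (b).** An internal contrast $h$ lies in $\mathcal F_S$, so its raw score is at most $\chi$. Every contrast $h$ is orthogonal to $\mathcal A_{\mathcal P'}$ for $|\cdot|_D$. By Eq. 17, its angle with $\hat h$ is at most $\omega_\star$. Under Eq. 2, a boundary merge therefore has $\angle(h)\ge\theta_\kappa-\theta_C-\omega_\star>\theta_\chi$, which is the raw score gap.

In particular, $y_u\ne y_v$ on every boundary edge. Two nodes in the same cell satisfy

$$\|y_u-y_v\|\le\frac{8\delta/12}{1-4\delta/12}\|y_u\|\le\frac{4\delta}{5}\|y_u\|. \tag{18}$$

For small $\delta$, no boundary edge lies inside a cell, so $\mathcal P_\delta$ is clean.

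**Part (c).** Let $A\subseteq S$ and $B\subseteq V\setminus S$ be adjacent. Both have volume at least $d_\partial$. Eq. 4 gives $\|\bar y_A-\mu\|<\|\mu\|/4$ and $\langle\bar y_B,\mu\rangle<\|\mu\|^2/4$. Hence $\|Qh\|=\|\bar y_A-\bar y_B\|>\|\mu\|/2$. Since $\|h\|^2\le2\beta/d_\partial$, the raw boundary score exceeds

$$\frac{\|\mu\|^2d_\partial}{8\beta}=\frac{Cd_\partial}{8\nu s}>\chi .$$

For a boundary edge $uv$ with $u\in S$, the same estimates give $\|y_u-y_v\|>\|\mu\|/2>\frac25\|y_u\|$. By Eq. 18, $\mathcal P_\delta$ is clean for every $\delta\le1/2$. □

## D PROOFS FOR SECTION 6

We use one property of hierarchies. If a collection of blocks has a connected intersection graph, its largest member contains all the others. Indeed, any member that meets a subset of the largest one is nested with it, and hence contained in it.

### D.1 Proof of Theorem 8

**The graph.** Put

$$p=\lfloor q/2\rfloor,\qquad n=\lfloor\tau p/(2\beta c)\rfloor\ge4p,\qquad\ell=1/(10\phi_0)\ge1,\qquad A=\max\{c^{-3},q/c\}.$$

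Then $n=\Theta_\tau(q/c)$. Let $H$ be the cycle on $\mathbb Z_n$ if $A=c^{-3}$, and the complete graph on $\mathbb Z_n$ otherwise. Let $m$ be its degree.

For each $i$, create a *hub* and a *ballast* node, joined by an edge of weight $b\ge1$. For each edge $ij$ of $H$, create a *gate* and two *pockets* $O_{ij}$ and $O_{ji}$. A pocket is a pair of nodes joined by an edge of weight $\ell$. Join the gate by unit edges to hubs $i$ and $j$ and to one node of each of its pockets.

The group $S_i$ consists of hub $i$, its ballast, its $m$ gates and the pockets $O_{ij}$. Gates have degree $5$ and pockets have volume $2\ell+3$, so

$$s=m(2\ell+9)+2b+2 .$$

By choosing $b$, we can give $s$ any value at least $13m\ell$. The total volume is $n(s-5m/2)\ge2s$, so these are minority groups.

For any cut of $S_i$, consider the side without the hub. Each branch at the hub that meets this side contributes a cut edge. A gate branch has volume at most $10\ell$ and edge weights at least $1$. The ballast has volume at most $2b$ and edge weight $b$. Hence $\phi\ge1/(10\ell)=\phi_0$.

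**The target.** Write $|\cdot|$ for the Euclidean norm, and define unit vectors

$$a_i=p^{-1/2}\big(\cos(2\pi ij/n),\ \sin(2\pi ij/n)\big)_{j=1}^p\in\mathbb R^{2p}.$$

They satisfy $\sum_ia_i=0$, $\sum_ia_ia_i^\top=\frac n{2p}I$ and $|a_i-a_{i-1}|\le2\pi p/n$.

Give every non-gate node of $S_i$ the vector $x_v=a_i$. In the cycle, give gate $\{i,i+1\}$ the vector $a_i$. In the complete graph, give gate $ij$ the vector $a_i+a_j$. Using $\sum_{i<j}(a_i+a_j)(a_i+a_j)^\top=(n-2)\sum_ia_ia_i^\top$, we find in both cases that

$$\sum_vd_vx_v=0,\qquad\sum_vd_vx_vx_v^\top=\gamma I,\qquad\gamma=\frac{(s-5)n}{2p}.$$

Let $X$ have rows $x_v^\top$, and put $\mathcal R=\operatorname{range}(M^{-1}DX)$. By Eq. 1, the Gram matrix $X^\top DM^{-1}DX$ has its spectrum in $[\gamma/\beta,\gamma/\tau]$. With $Jf=\sum_vd_vf_vx_v$, this gives

$$\frac\tau\gamma|Jf|^2\le\|Qf\|^2\le\frac\beta\gamma|Jf|^2 .$$

**Capture.** The vector $Jg_{S_i}$ equals $(s-5)a_i+5a_{i-1}$ in the cycle and $(s-5)a_i$ in the complete graph. Its norm is at least $s-10\ge s/2$. Since $\|g_{S_i}\|^2\le\beta s$,

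$$C\ge\frac{\tau s}{4\beta\gamma}\ge\frac{\tau p}{2\beta n}\ge c .$$

**Confusability.** For $w\in\mathcal F_{S_i}$, we have $Jw=\sum_vd_vw_v(x_v-a_i)$. Thus $\chi\le\beta\Gamma/(\tau\gamma)$, where

$$\Gamma=\Big\|\sum_{v\in S_i}d_v(x_v-a_i)(x_v-a_i)^\top\Big\|_{\rm op}.$$

In the cycle, $\Gamma\le5(2\pi p/n)^2$, so $\chi=O_\tau(c^3/s)$. In the complete graph, $\Gamma\le5n/(2p)$, so $\chi=O_\tau(1/s)$, while $m=\Theta_\tau(q/c)$. In both cases $\chi\le K'_\tau m/(As)$ for a constant $K'_\tau$.

Choose $s=\max\{13m\ell,\ K'_\tau m/(A\chi_0)\}$. Then $\chi\le\chi_0$ and

$$\frac{m\ell}{2s}=\min\Big\{\frac1{26},\ \frac{A\chi_0}{20K'_\tau\phi_0}\Big\}. \tag{19}$$

**No hierarchy serves all groups.** Suppose that each $S_i$ has a block $B_i$ with $\operatorname{vol}(S_i\setminus B_i)<m\ell/2$ and $\operatorname{vol}B_i<ns/8$. Then $B_i$ meets more than $3m/4$ of the pockets of $S_i$, and in particular at least two. Being connected, it contains the gate of every pocket it meets.

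Call an edge $ij$ of $H$ *shared* if its gate lies in $B_i\cap B_j$. In the cycle, every edge is shared. In the complete graph, more than half of the edges are shared, so some index has more than $(n-1)/2$ shared edges. In either case, shared edges connect more than $n/2$ indices.

The largest of the corresponding blocks contains all of them. Each $B_i$ contains more than half the volume of $S_i$, and each node lies in at most two groups. The largest block therefore has volume at least $\frac12\cdot\frac n2\cdot\frac s2=ns/8$, a contradiction. The theorem follows from Eq. 19, $n=\Theta_\tau(q/c)$ and $A\ge\frac12(q/c+c^{-3})$. □

### D.2 Proof of Proposition 9

All degrees equal $d=2n-1$. The matrix $M$ has three eigenspaces:

- the constants, with eigenvalue $\tau d$;
- the span $\mathcal E$ of the centered row and column indicators, with eigenvalue $n+\tau d$;
- the orthogonal complement of both, with eigenvalue $2n+\tau d$.

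**Part (a).** Take $\mathcal R=\mathcal E$. Every row or column has $C=1$ and $\phi\ge(n/2)/d\ge1/4$. Its internal fluctuations have a $1/n$ share of their Euclidean energy in $\mathcal E$, and the rest in the top eigenspace. Hence $\chi\le1/n$.

Suppose that each of these $2n$ groups has a block with miss and excess below $1/4$. If the blocks of distinct groups $S$ and $S'$ satisfied $B\subseteq B'$, we would have $|B'\setminus S'|>3n/4-1\ge n/4$, which is excluded. The $2n$ blocks are thus disjoint. Each has more than $3n/4$ nodes, which is impossible among $n^2$ nodes.

**Part (b).** Let $Z$ be a row and take $\mathcal R=\operatorname{span}\{g_Z\}$. For a $j$-subset $S\subset Z$, the vector $Mg_Z$ is constant on $S$, so $\chi=0$. The share of the Euclidean energy of $g_S$ along $g_Z$ is $c_2=j(n-1)/(n^2-j)$. Therefore

$$\frac{1-C}{C}\le\frac{2n+\tau d}{n+\tau d}\cdot\frac{1-c_2}{c_2}\le\frac{\tau+2}{\tau+1}\cdot\frac{n}{n-1}\cdot\frac{n-j}{j}.$$

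Since $j\ge2$, the assigned blocks have a connected intersection graph. The largest one contains $Z$, so its excess is at least $(n-j)/j$. □
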